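# Mixing Scalar Columns Buys Your RDB Encoder at Most Three More

Claude

*Autonomous unpublished manuscript*

## Abstract

A label-blind encoder for a relational database (RDB) must compress each neighborhood without knowing which columns will matter. Xu et al. (2026a) therefore recommend compressing only within columns. But exactly how much could be gained by mixing them? We answer this for exact in-context prediction, where the label is an analytic or rational function of $\kappa$ unknown columns and the encoder is any piecewise-analytic map to $r$ features. For every such target, mixing is worth a bounded number of extra features, independent of $r$ and of the number of columns. For scalar columns and $r\ge400\kappa^5$, the best encoder performs exactly as well as keeping $r+\delta$ raw columns. Here $\delta$ counts the continuous symmetries of the target and always lies in $\{0,1,2,3\}$. At large widths, the ceiling of three also holds for interactions summed over any number $m$ of child rows. The only exceptions are bilinear interactions such as SUM(price × quantity), for which mixing buys $(m-1)/2$ columns.

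## 1 Introduction

One way to build an RDB foundation model is to pair a fixed encoder with a decoder based on in-context learning (ICL). Xu et al. (2026a) advocate *JUICE* encoders, in which each output feature depends on a single column. Their Proposition 4.2 supports this with a count. If the label is a generic affine function of $\kappa$ random columns out of $d$, it asserts that no encoder of width $r$ allows exact prediction with probability above $\binom r\kappa/\binom d\kappa$. This is the value attained by simply keeping $r$ columns. The authors note that nonlinear extensions are possible, but do not give one.

Such an extension cannot keep the same count. If the label is a difference of two columns, the $r$ features $x_2-x_1,\dots,x_{r+1}-x_1$ solve every task on $r+1$ columns. Mixing has bought one column. Could a better chosen target and encoder buy ten, or double the number covered? Our contributions are as follows:

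- For every analytic or rational target, a JUICE encoder with a constant number of extra features matches the best mixing encoder (Proposition 3.1).
- For a broad class of targets we identify the exact gain, which is the dimension of the target's symmetry algebra (Proposition 3.3).
- This gain is at most three columns, both for scalar columns and for all non-bilinear interactions summed over a child table (Propositions 4.1 and 4.3).

The case where the label is a plain sum of $\kappa$ scalars reduces to a theorem of Ahlswede et al. (2003), and the number three comes from a classical theorem of Lie (1880). What is new is that, for arbitrary nonlinear targets, symmetry is the *only* source of gain. Appendix A gives further attribution, and Appendix B contains the proofs.

## 2 Exact Prediction with a Fixed Encoder

Write $(s)_\kappa=s(s-1)\cdots(s-\kappa+1)$ for real $s$. We call a function *meromorphic* if it is a quotient of two real-analytic functions.

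### 2.1 Data Generation

Fix $d\ge\kappa\ge2$ and a connected open set $\mathcal X\subseteq\mathbb R^m$. An instance is $x=(x_1,\dots,x_d)\in\mathcal X^d$, where $x_j$ lists column $j$ over an entity's $m$ child rows, in key order. A *target* is a meromorphic function $\pi$ on $\mathcal X^\kappa$ that depends on each of its $\kappa$ arguments.

**Definition 2.1.** A *task* is a tuple $J=(j_1,\dots,j_\kappa)$ of distinct columns, with label $y_J(x)=\pi(x_{j_1},\dots,x_{j_\kappa})$. A dataset consists of $n\ge1$ labeled instances and one test instance. These are drawn i.i.d. from any density on $\mathcal X^d$, and labeled by one independent, uniformly random task.

For $m=1$ this follows Definition 4.1 of Xu et al. (2026a), with indices used in the order drawn. Columns may be statistically dependent.

### 2.2 Encoders and Decoders

**Definition 2.2.** A map is *tame* if it is real-analytic on an open set of full measure. Let $N(r)/(d)_\kappa$ be the best probability of predicting the test label exactly, over tame encoders $g:\mathcal X^d\to\mathbb R^r$ and measurable decoders that see the encoded instances and the $n$ labels. Define $M(r)$ in the same way for JUICE encoders, each of whose coordinates is a tame function of one $x_j$.

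Finite networks built from analytic operations, ReLUs, minima and maxima are tame. Encoder and decoder may both depend on $\pi$, but not on $J$. Our upper bounds therefore hold even after ideal pre-training.

### 2.3 Limitations of the Existing Bound

Proposition 4.2 of Xu et al. (2026a) needs two qualifications. Without regularity, interleaving digits solves every task with $r=1$. And for $r<\kappa$ its bound is zero, although the single feature $y_J$ solves task $J$. Its proof assumes that predicting a label requires recovering each relevant column, which the last example refutes. A different argument is thus needed even for affine targets.

## 3 The Value of Cross-Column Mixing

Our analysis rests on the following principle.

> An encoder that solves many tasks must reuse each column with many partners. Those tasks then determine the relevant content of the columns, up to transformations that leave every label unchanged. Mixing can save the parameters of such a transformation, and nothing more.

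### 3.1 Mixing Is Worth a Bounded Number of Features

**Proposition 3.1.** *There is a constant $C=C(\kappa,m)$ such that, for every target and all $r$ and $d$,*
$$M(r)\le N(r)\le M(r+C).\tag{1}$$

The arguments of $\pi$ may play quite different roles here. One may enter only through its mean, for example, while another is needed row by row.

### 3.2 Symmetry Determines the Exact Gain

For a position $a\in[\kappa]$ and $c\in\mathcal X$, let
$$L_a(c)=\operatorname{span}\{\nabla_a\pi(t):t_a=c\}\subseteq\mathbb R^m,$$
where $\nabla_a$ is the gradient in argument $a$, and $t$ avoids the zeros of the denominator. These are the directions within a column that can affect a label.

**Definition 3.2.** A target is *balanced* if $L_1(c)=\dots=L_\kappa(c)=:L(c)$ for almost every $c$. We write $p$ for the almost-everywhere value of $\dim L(c)$. A *symmetry* is a measurable field $\xi(c)\in L(c)$ satisfying
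$$\sum_{a=1}^\kappa\xi(t_a)\cdot\nabla_a\pi(t)=0\quad\text{for almost every }t.\tag{2}$$
Let $\delta$ be the dimension of the space of symmetries, modulo null sets.

Every target with $m=1$ is balanced, and so is every target invariant under permuting its arguments. The number $p$ measures how far a column can be compressed vertically. A function of column means has $p=1$.

**Proposition 3.3.** *There is an $r_0(\kappa,m)$, with $r_0(\kappa,1)=400\kappa^5$, such that the following holds for every balanced target and all $r\ge r_0$. With $\nu=(r+\delta)/p$,*
$$M(r)=\big(\min\{d,\lfloor r/p\rfloor\}\big)_\kappa,\qquad \big(\min\{d,\lfloor\nu\rfloor\}\big)_\kappa\le N(r)\le\big(\min\{d,\nu\}\big)_\kappa.\tag{3}$$
*Moreover, if a tame encoder of width $r$ almost surely determines the labels of $(\nu)_\kappa$ tasks, these are precisely all tasks on some set of $\nu$ columns.*

Up to rounding, mixing is therefore worth $\delta$ features, or $\delta/p$ columns. The last statement adds that an encoder attaining the bound in this way still has to select columns.

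## 4 How Many Columns Can Symmetry Buy?

### 4.1 Scalar Columns

**Proposition 4.1.** *Let $m=1$. Then $\delta\le\min\{3,\kappa-1\}$. For $r\ge400\kappa^5$ and $d\ge r+\delta$, the best success probability is exactly*
$$\binom{r+\delta}{\kappa}\Big/\binom d\kappa,\tag{4}$$
*against $\binom r\kappa/\binom d\kappa$ for JUICE. If $\pi$ is analytic near a diagonal point and $\pi(c,\dots,c)$ is nonconstant there, then $\delta=0$.*

All four values occur, and the following features ($1\le j\le r$) attain (4).

| $\delta$ | Target $\pi$ | Symmetries | Feature $j$ |
|---|---|---|---|
| 0 | $t_1+\dots+t_\kappa$ | none | $x_j$ |
| 1 | $t_1-t_2$ | $1$ | $\pi(x_1,x_{j+1})$ |
| 2 | $\frac{t_1-t_2}{t_1-t_3}$ | $1,c$ | $\pi(x_1,x_2,x_{j+2})$ |
| 3 | $\frac{(t_1-t_3)(t_2-t_4)}{(t_1-t_4)(t_2-t_3)}$ | $1,c,c^2$ | $\pi(x_1,x_2,x_3,x_{j+3})$ |

In each case the gain comes from discarding a common choice of origin, unit or projective frame.

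An affine target whose weights have nonzero sum has $\delta=0$. Thus (4) confirms the count of Xu et al. (2026a) for tame encoders at large widths. At every width we also have $N(r)\le(r+\kappa-1)_\kappa$ (Lemmas B.1 and B.2), so for $\kappa\le4$ the ceiling of three needs no condition on $r$.

### 4.2 Sums over Child Rows

**Definition 4.2.** Let $\mathcal X=I^m$ for an open interval $I$. A *SUM target* has the form
$$\pi(c_1,\dots,c_\kappa)=\sum_{i=1}^m\varphi(c_{1,i},\dots,c_{\kappa,i}),$$
where $\varphi$ is meromorphic and each position $a$ has some $e\ne a$ with $\varphi_{ae}:=\partial_a\partial_e\varphi\not\equiv0$. It is *bilinear* if there are a single meromorphic function $u$ and constants $\alpha_{ae}$ with $\varphi_{ae}(t)=\alpha_{ae}u(t_a)u(t_e)$ for all $a\ne e$.

Locally, bilinearity means that $\varphi$ equals $\sum_{a<e}\alpha_{ae}h(t_a)h(t_e)$ plus single-column terms, for one recoding $h$.

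**Proposition 4.3.** *Every SUM target is balanced with $p=m$. Unless it is bilinear, $\delta\le3m$, and hence $N(r)\le(r/m+3)_\kappa$ for $r\ge r_0(\kappa,m)$. The cross-ratio in the last row of the table gives $\delta=3m$. The product $\varphi=t_1t_2$ gives $\delta=m(m-1)/2$, whereas $\varphi=t_1t_2t_3$ gives $\delta=0$.*

Up to rounding, mixing thus buys $(m-1)/2$ columns for SUM(price × quantity), and none for SUM(price × quantity × discount).

**Caveats.** Two hypotheses cannot be dropped.

- Some lower bound on $r$ is needed, since $N(1)\ge1>(4)_\kappa$ when $\kappa\ge5$.
- Piecewise analyticity suffices for the encoder but not for the target. Cut $(0,1)$ into short intervals, and let $\alpha(c)$ index the interval containing $c$. Where the indices are distinct, set $\pi(t)=\sum_a t_a/\prod_{e\ne a}(\alpha(t_a)-\alpha(t_e))$. These divided-difference weights annihilate polynomials of degree at most $\kappa-2$. So on each box where $r+\kappa-1$ columns have distinct indices, $r$ linear features determine all their labels. As the intervals shrink, the gain tends to $\kappa-1$ columns.

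## 5 Discussion

For exact prediction, the cost of staying within columns does not grow with the schema or with the embedding width. For balanced targets it can be computed from the linear equation (2), and among SUM targets only bilinear ones can reward mixing by more than three columns.

These results concern the best member of the JUICE class. For SUM targets that member keeps rows aligned across columns, which the usual permutation-invariant aggregators do not. We also do not address approximate prediction or categorical columns, and we have not optimized the width thresholds.

## Impact Statement

This work is theoretical, and we foresee no specific societal risk arising from it.

## Appendix A: Extended Related Work

**Column-wise encoders.** Hudovernik et al. (2026) give a row-level conjunction that column-wise aggregation misses. Xu et al. (2026b) respond that every lossy encoder has counterexamples, citing the count discussed in Section 2.3. Our results compare how many tasks each class of encoder must miss.

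**Sparse vectors in a subspace.** Ahlswede et al. (2003) determine how many 0/1 vectors of weight $\kappa$ fit in an $r$-dimensional real subspace. The answer is $\binom r\kappa$ once $r\ge2\kappa$, a much better threshold than ours for that one target. Briggs and Pegden (2018) treat finite fields. Lemma B.2 is a standard deletion–contraction count; see Kundu et al. (2026) for a version for cocircuits.

**Rigidity.** Generic Jacobian ranks are the basic tool of rigidity theory (Asimow and Roth, 1978). For symmetric polynomial targets, our rank function is that of the matroid studied by Cruickshank et al. (2023), who compare it with the dimension of the affine stabilizer. Eventual linearity of the rank of complete families is due to Kalai (1990); see also Garamvölgyi (2024). Lemma B.3 is a version with a uniform threshold and an identified constant term. Bounding rank through a random vertex order is an idea used by Villányi (2025), and deleting low-degree vertices is standard in extremal graph theory. We are not aware of an earlier determination of the largest family of given rank for general targets.

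## Appendix B: Technical Proofs

### B.1 From Encoders to Ranks

For $\tau\subseteq[\kappa]$, put $L_\tau=\sum_{a\in\tau}L_a$ and $p_\tau=\max_c\dim L_\tau(c)$. Then $1\le p_\tau\le m$ for nonempty $\tau$. For a family $F$ of tasks, let $\rho(F)$ be the maximum over $x$ of the rank of $\{\nabla y_J(x):J\in F\}$. This number is independent of $d$ and of how the columns are named.

A nonzero meromorphic function on a connected domain vanishes only on a null set. Applying this to minors shows that both maxima are attained almost everywhere. We call $x$ *generic* if it avoids the finitely many null sets arising in an argument, and we evaluate gradients at generic points. The *$j$-block* of a gradient is its part in the coordinates $x_j$.

Three facts are used repeatedly.

**(F1)** If $L_a(c)$ is not contained in a subspace $W$, then $\nabla_a\pi(t)\notin W$ for almost every $t$ with $t_a=c$. Indeed, a suitable functional vanishing on $W$ gives a nonzero meromorphic function of the other arguments.

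**(F2)** Say that $F$ *saturates* $(j,a)$ if it contains $m$ tasks that have $j$ in position $a$ and pairwise share only $j$. The $j$-blocks of their gradients then span $L_a(x_j)$. This follows by applying (F1) to the $m$ tasks in turn.

**(F3)** If $F'\subseteq F$ and their $j$-blocks span $U'\subseteq U$, then $\rho(F)\ge\rho(F')+\dim U-\dim U'$. Indeed, the quotient of the two gradient spans maps onto $U/U'$.

An *assignment* gives each column $j$ a set $\tau_j\subseteq[\kappa]$. It *costs* $\sum_jp_{\tau_j}$, and it *serves* $J$ if $a\in\tau_{j_a}$ for all $a$.

**Lemma B.1.** *$N(r)=\max\{|F|:\rho(F)\le r\}$, and any family whose labels are almost surely determined by a tame encoder of width $r$ has rank at most $r$. Also, $M(r)$ is the largest number of tasks served at cost at most $r$.*

*Proof:* **Upper bounds.** Let $F(x)$ be the set of tasks with $\nabla y_J(x)$ in the row space of $Dg(x)$. For generic $x$ we have $\rho(F(x))\le r$.

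On an open set of full measure, $g$ and each $(g,y_J)$ are analytic with locally constant rank. Near a point of this set where $J\notin F(x)$, the constant rank theorem gives coordinates in which $y_J$ is one coordinate and $g$ depends only on the others. By Fubini's theorem and a countable cover, the set
$$\{x:J\notin F(x),\ f(g(x))=y_J(x)\}$$
is null for every measurable $f$. Conditioning on $J$ and the labeled instances bounds the success probability by $\mathbb E|F(x)|/(d)_\kappa$. A family of determined labels likewise lies in $F(x)$ almost surely.

For JUICE, the row space is $\bigoplus_jW_j(x_j)$ with $\sum_j\dim W_j\le r$. Set $\tau_j=\{a:L_a(x_j)\subseteq W_j(x_j)\}$. For generic $x$ this assignment costs at most $r$, and by (F1) it serves $F(x)$.

**Lower bounds.** Given $F$, choose $\rho(F)$ tasks whose gradients form a basis. Near a generic point their labels determine all labels in $F$, by the constant rank theorem. Partition the domain, up to a null set, into countably many open cubes on which this holds. On cube number $k$, output $2k+\tanh y_J$ for each basis task $J$. This tame encoder reveals $k$ and every label in $F$.

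Given an assignment, consider a column with $\tau_j=\tau\ne\emptyset$. Near almost every $c$, there are $p_\tau$ functions whose gradients form a basis of $L_\tau$, each obtained by freezing all but one argument of $\pi$. Complete them to a coordinate box. In any position $a\in\tau$, the derivatives of $\pi$ in the added coordinates vanish, so $\pi$ does not depend on those coordinates. Encoding the $p_\tau$ functions and a cube index as above gives a JUICE encoder that reveals every served label.

In both cases the decoder picks a revealed task that matches the first labeled instance. Distinct label functions agree only on a null set, so it succeeds almost surely whenever the true task is revealed. ∎

**Lemma B.2.** *If $\rho(F)\le r$ with $r\ge1$, then at most $\kappa!\binom{r+\kappa-t-1}{\kappa-t}\le\kappa!\,r^{\kappa-t}$ tasks of $F$ contain $t$ given columns.*

*Proof:* Let $f(r,k)$ be the largest number of distinct block supports of size $k$ in a space of dimension at most $r$. Choose a block on which the space is nonzero. Supports avoiding it come from a proper subspace. Supports containing it become supports of size $k-1$ when the block is deleted. Hence
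$$f(r,k)\le f(r-1,k)+f(r,k-1).$$
Since $f(r,0)=1$ and $f(0,k)=0$ for $k\ge1$, we get $f(r,k)\le\binom{r+k-1}k$. Apply this to the gradient span with the $t$ given blocks deleted. Each support accounts for at most $\kappa!$ tasks. ∎

From now on, put $b=m(\kappa-1)$. If $(j,a)$ is not saturated, a maximal collection as in (F2) yields at most $b$ other columns that meet every task with $j_a=j$. By Lemma B.2,
$$\text{an unsaturated pair occurs in at most }b\,\kappa!\,r^{\kappa-2}\text{ tasks.}\tag{5}$$

### B.2 Proof of Proposition 3.1

The first inequality in (1) is immediate. We prove the second in four steps, with all constants depending only on $\kappa$ and $m$.

**Growth of $M$.** Put $c_0=(2m)^{-\kappa}/2$. We claim that, for $s$ at least some constant $s_0$,
$$M(s)<(d)_\kappa\quad\Longrightarrow\quad M(s+m)\ge M(s)+c_0s^{\kappa-1}.\tag{6}$$
The hypothesis forces $\lfloor s/m\rfloor<d$, so $M(s)\ge(\lfloor s/m\rfloor)_\kappa\ge(s/2m)^\kappa$. An optimal assignment uses at most $s$ columns and has some $a\notin\tau_j$. Add $a$ to $\tau_j$, at cost at most $m$.

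At most $\kappa s^{\kappa-1}$ of the previously served tasks contain $j$. In each of the others, replacing entry $a$ by $j$ gives a newly served task, and each new task arises at most $s$ times. The gain is at least $((s/2m)^\kappa-\kappa s^{\kappa-1})/s$, which proves (6).

**Pruning.** Let $\rho(F)\le r$ and $\gamma=c_0/(m\kappa)$. For a current family of rank $u\ge1$, call $(j,a)$ *popular* if at least $\gamma u^{\kappa-1}$ tasks have $j_a=j$. Let $\tau_j$ be the set of popular positions of $j$.

Suppose some occurring pair $(j,a)$ has $L_a(x_j)\not\subseteq L_{\tau_j}(x_j)$. Delete all tasks in which $j$ occupies an unpopular position. This removes at most $\kappa\gamma u^{\kappa-1}$ tasks. The remaining $j$-blocks lie in $L_{\tau_j}(x_j)$, and by (F1) a deleted one does not. So the rank drops, by (F3).

Repeating this, we reach a family $F'$ of some rank $r'$ with
$$|F|-|F'|\le\kappa\gamma\sum_{u=r'+1}^r u^{\kappa-1}.\tag{7}$$
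By the stopping condition, assigning to each column all its occurring positions costs only $w=\sum_jp_{\tau_j}$. Thus $|F'|\le M(w)$.

**Establishing $w\le r'+O(1)$.** We may assume $F'\ne\emptyset$. Let it use $q$ columns. Each has a popular position, so $q\gamma r'^{\kappa-1}\le\kappa|F'|\le\kappa\,\kappa!\,r'^\kappa$, giving $q=O(r')$. If $r'<2b\,\kappa!/\gamma$, then $w\le mq=O(1)$.

Otherwise, Lemma B.2 shows that each popular pair occurs in at least $\gamma r'^{\kappa-1}/2\ge\beta q^{\kappa-1}$ tasks avoiding any $b$ prescribed other columns. Here $\beta>0$ is a constant.

Draw an infinite i.i.d. uniform sequence from the $q$ columns, and order the columns by first appearance. Split the draws into consecutive groups of $\kappa-1$. For a popular pair $(j,a)$, call a group a *success* if it is disjoint from earlier successes and inserting $j$ at position $a$ gives a task of $F'$.

Until $m$ successes have occurred, each group succeeds with conditional probability at least $\beta$. The number $T$ of groups required therefore has $\mathbb ET\le m/\beta$. By Wald's identity, $j$ is drawn within these groups with probability at most $\kappa m/(\beta q)$. If it is not drawn, then $(j,a)$ is saturated by tasks in which $j$ is the last column in our order.

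There are at most $\kappa q$ popular pairs, so in some order at most $\kappa^2m/\beta$ of them lack this property. Removing columns from last to first and applying (F2) and (F3) gives $r'\ge w-\kappa^2m^2/\beta$.

**Establishing (1).** Choose a constant $C'\ge\max\{m,s_0\}$ with $w\le s:=r'+C'$, and let $\ell=\lceil(r-r')/m\rceil$. If $M(s+\ell m)=(d)_\kappa$, it is at least $|F|$. Otherwise (6) gives
$$M(s+\ell m)\ge|F'|+\sum_{i=0}^{\ell-1}m\kappa\gamma\,(s+im)^{\kappa-1}\ge|F|,$$
where the last step groups the terms of (7) into blocks of $m$. Since $s+\ell m\le r+C'+m$, Lemma B.1 completes the proof. ∎

### B.3 Proof of Proposition 3.3

Assume that $\pi$ is balanced. Let $K_A$ denote all tasks on a finite set $A$ of columns, and put $q_0=(m+1)b+1$.

**Lemma B.3.** *We have $\delta\le mb$, and $\rho(K_A)=p|A|-\delta$ whenever $|A|\ge q_0$.*

*Proof:* Let $Z(A)$ consist of the vectors in $\bigoplus_{j\in A}L(x_j)$ orthogonal to all gradients from $K_A$. For $|A|=q$, its dimension is $k_q=pq-\rho(K_A)$.

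If $B\subseteq A$ and $|B|\ge b$, each $j\notin B$ is saturated within $B\cup\{j\}$. By (F2), restriction $Z(A)\to Z(B)$ is then injective. So $k_q$ is nonincreasing for $q\ge b$, and $k_b\le mb$.

**Stabilization.** Suppose $k_q=k_{q+1}$ with $q\ge b+1$, so that restrictions from $q+1$ to $q$ columns are bijective. Take $|A|=q$, a vector $\xi\in Z(A)$, and new columns $s,t$. Extend $\xi$ separately to $s$ and to $t$, obtaining values $\xi_s$ and $\xi_t$.

For $i\in A$, the restriction of $(\xi,\xi_s)$ to $(A\setminus\{i\})\cup\{s\}$ also extends to $t$. Its value there must be $\xi_t$, since the values on $A\setminus\{i\}$ determine it. Every task containing $s$ or $t$ misses some $i\in A$. Hence $(\xi,\xi_s,\xi_t)\in Z(A\cup\{s,t\})$, and $k_{q+2}=k_q$.

The sequence can drop at most $mb$ times, so it equals a constant $k\le mb$ from $q_0$ onward.

**Establishing $k=\delta$.** Take $\ell$ linearly independent symmetries. Their evaluations at $\max\{\ell,q_0\}$ points are independent on a set of positive measure. To see this, choose the points in turn, noting that a nontrivial combination vanishing at the earlier points is nonzero on a set of positive measure. By (2), these evaluations lie in the corresponding space $Z$ almost everywhere. Thus $\delta\le k$.

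Conversely, fix a configuration on $A$, with $|A|=q_0$, that remains generic on adding almost any $\max\{\kappa,b\}$ points. Such a configuration exists by Fubini's theorem. Each element of $Z(A)$ extends uniquely to almost any new point $c$. The resulting value $\xi(c)\in L(c)$ solves a linear system with measurable coefficients, so it is measurable.

Extending to $\kappa$ new points at once gives the same values, which proves (2). If $\xi=0$ almost everywhere, extension to $b$ new points and injectivity show that the original element was zero. Thus $k\le\delta$. ∎

Put $h=m(q_0+1)$ and $\varepsilon=1/(4\kappa h)$. Define
$$\Delta(s)=\kappa(s-1)_{\kappa-1}=(s)_\kappa-(s-1)_\kappa=\kappa(s)_\kappa/s.$$
The *degree* of a column is the number of tasks containing it. In a complete family on $q$ columns, every degree is $\Delta(q)$.

**Lemma B.4.** *If $F$ uses $q\ge4\kappa h$ columns, each of degree at least $(1-\varepsilon)\Delta(q)$, then $\rho(F)\ge pq-\delta$.*

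*Proof:* Form a pattern from a basis of the complete family on $q_0$ columns, together with $m$ tasks saturating one further column. It has at most $h$ tasks, so a uniformly random injective placement lies in $F$ with probability at least $1-h\varepsilon$.

Hence some placement of the first $q_0$ columns is completed by at least a $1-h\varepsilon$ fraction of the others. Let $B$ consist of these $q_0$ columns and their completions. At most $q/(4\kappa)$ columns lie outside $B$. By Lemma B.3, (F2) and (F3), we have $\rho(F\cap K_B)\ge p|B|-\delta$.

For $j\notin B$, consider a uniformly random task with $j$ in position 1. Each of the following events has probability at most $1/4$:

- it is missing from $F$;
- it contains another column outside $B$;
- it meets $b$ prescribed other columns.

We can therefore greedily saturate $(j,1)$ by tasks of $F$ inside $B\cup\{j\}$. Each $j\notin B$ thus adds $p$ to the rank. ∎

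**Establishing (3).** The formula for $M(r)$ follows from Lemma B.1, because every nonempty $\tau$ costs $p$. The lower bound on $N(r)$ follows from Lemmas B.1 and B.3. For the upper bound and the uniqueness statement, it suffices to show that $\rho(F)\le r$ and $|F|\ge(\nu)_\kappa$ force $F=K_A$ with $|A|=\nu$.

We prune $F$ while maintaining a budget $u\ge\rho(F)$, initially $u=r$. Write $\lambda=(u+\delta)/p$, and call $|F|-(\lambda)_\kappa$ the *excess*. It starts out nonnegative.

There is a constant $D\ge1$ such that every family of rank at most $u$ has at most $(\lambda+D)_\kappa$ tasks. In general this follows from (1) and the formula for $M$. For $m=1$, Lemma B.2 gives $D=\kappa$.

Set $\eta=\varepsilon/(7\kappa)$ and $\lambda_0=4\kappa D/\eta$. For $\lambda\ge\lambda_0$,
$$|F|\le e^{2\kappa D/\lambda}(\lambda)_\kappa\le(\lambda)_\kappa+4D\Delta(\lambda)\le(1+\eta)(\lambda)_\kappa.\tag{8}$$

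While some used column $j$ has degree below $(1-\eta)\Delta(\lambda)$, delete its tasks and update the budget as follows.

- If $j$ was saturated in some position, the rank drops by at least $p$. Reduce $u$ by $p$. The excess grows by at least $\eta\Delta(\lambda)$.
- Otherwise, which requires $m>1$, the rank drops by at least 1. Reduce $u$ by 1. By convexity, $(\lambda)_\kappa$ falls by at least $\Delta(\lambda)/p$. By (5), only $O(\lambda^{\kappa-2})$ tasks are lost. After enlarging $\lambda_0$ for $m>1$, the excess again grows by at least $\eta\Delta(\lambda)$.

Since $\Delta$ is increasing in this range, the excess after $t$ steps is at least $t\eta\Delta(\lambda)$ at the current $\lambda$. By (8), $t\le4D/\eta$ as long as $\lambda\ge\lambda_0$. Each step lowers $\lambda$ by at most 1. Choosing $r_0$ so that $r_0/m\ge\lambda_0+4D/\eta+1$ therefore ensures that the process stops with $\lambda\ge\lambda_0$.

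Let the final family use $q$ columns. Its excess is nonnegative, so $q\ge\lambda\ge4\kappa h$. Summing degrees and using (8) gives
$$q\le\lambda\,\frac{1+\eta}{1-\eta}\le(1+3\eta)\lambda.$$
Each factor $(\lambda-i)/(q-i)$ of $\Delta(\lambda)/\Delta(q)$ is then at least $1-6\eta$. So every degree is at least $(1-7\kappa\eta)\Delta(q)=(1-\varepsilon)\Delta(q)$.

Lemma B.4 now yields $pq-\delta\le u$, that is, $q\le\lambda$. Hence $q=\lambda$, the family is complete, and its excess is zero. Each step strictly increases the excess, so no step was taken, as required.

For $m=1$ we have $h=2\kappa$, $\eta=1/(56\kappa^3)$ and $\lambda_0=224\kappa^5$. Thus $r_0=400\kappa^5$ suffices. ∎

### B.4 Proofs of Propositions 4.1 and 4.3

When $p=m$, every symmetry agrees almost everywhere with a meromorphic field. Indeed, by (F1) and Fubini's theorem we can fix $m$ values of $(t_2,\dots,t_\kappa)$ for which (2) is an invertible linear system for $\xi(t_1)$ at almost every $t_1$. Cramer's rule then applies.

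We include the short proof of the following classical fact.

**Lemma B.5 (Lie).** *A finite-dimensional space of meromorphic functions on an interval that is closed under $[\xi,\zeta]=\xi\zeta'-\zeta\xi'$ has dimension at most 3.*

*Proof:* Let the dimension be $k\ge2$. Choose a point where a basis is analytic with nonzero Wronskian. There the nonzero elements vanish to exactly the orders $0,\dots,k-1$. The bracket of elements of orders $k-2$ and $k-1$ has order exactly $2k-4$. Hence $2k-4\le k-1$. ∎

*Proof of Proposition 4.1:* Write $D_\xi=\sum_a\xi(t_a)\partial_a$, so that $[D_\xi,D_\zeta]=D_{[\xi,\zeta]}$. The solutions of $D_\xi\pi=0$ are therefore closed under the bracket. Lemma B.3 gives $\delta\le\kappa-1$, and Lemma B.5 gives $\delta\le3$. Equation (4) is (3) with $p=1$. On the diagonal, (2) reads $\xi(c)\frac{d}{dc}\pi(c,\dots,c)=0$, which proves the last claim. ∎

*Proof of Proposition 4.3:* **Establishing $p=m$.** For almost every $c$ and each row $i$, the function $\partial_a\varphi$ with argument $a$ frozen at $c_i$ is nonconstant. Changing only row $i$ of the other columns changes only coordinate $i$ of $\nabla_a\pi$. So $L_a(c)$ contains every coordinate vector.

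**Establishing $\delta\le3m$.** Write $R_i=(c_{1,i},\dots,c_{\kappa,i})$ for row $i$. A symmetry $\xi=(\xi_1,\dots,\xi_m)$ satisfies
$$\sum_a\sum_i\xi_i(c_a)\,\partial_a\varphi(R_i)=0.\tag{9}$$
Differentiate in $c_{a,k}$ and $c_{e,i}$, where $a\ne e$ and $i\ne k$. Each term involves only one column and one row, so at most two survive:
$$\partial_k\xi_i(c_a)\,\varphi_{ae}(R_i)+\partial_i\xi_k(c_e)\,\varphi_{ae}(R_k)=0.\tag{10}$$

Suppose $G=\partial_k\xi_i\not\equiv0$ for some $i\ne k$, and take any $a\ne e$ with $\varphi_{ae}\not\equiv0$. Freezing all rows except $i$ at generic values in (10) shows that $\varphi_{ae}(t)=u_{ae}(t_a)v_{ae}(t_e)$ for meromorphic $u_{ae},v_{ae}$. Substitute this back and separate the variables $c_a$ and $c_e$. For $c\in I^m$ we obtain
$$G(c)=\text{const}\cdot u_{ae}(c_k)/u_{ae}(c_i),$$
with a nonzero constant. Since $G$ does not depend on $(a,e)$, all the $u_{ae}$ are multiples of one function $u$. So are the $v_{ae}$, because $\varphi_{ae}=\varphi_{ea}$. Thus the target is bilinear.

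For a non-bilinear target, each $\xi_i$ therefore depends only on coordinate $i$. Then (9) becomes $\sum_i(D_{\xi_i}\varphi)(R_i)=0$. The rows are independent variables, so each $\xi_i$ belongs to
$$\mathfrak h=\{\zeta\text{ meromorphic on }I:D_\zeta\varphi\text{ is constant}\}.$$
This space is closed under the bracket. It is finite-dimensional, since the symmetries of $\varphi$ have codimension at most one in it. Lemma B.5 gives $\dim\mathfrak h\le3$, so $\delta\le3m$. The bound on $N(r)$ follows from (3).

**The examples.** The cross-ratio is not bilinear, because $\varphi_{12}$ depends on $t_3$. Applying its three symmetries to each row separately gives $\delta=3m$.

For $\varphi=t_1t_2$, equation (2) reads $\xi(c)\cdot c'+\xi(c')\cdot c=0$. Fixing $m$ independent values of $c'$ shows that $\xi$ is linear. The equation then says precisely that its matrix is antisymmetric, so $\delta=m(m-1)/2$.

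Finally, $\varphi=t_1t_2t_3$ is not bilinear. For $\zeta\in\mathfrak h$, restricting to the diagonal gives $\zeta(c)=\alpha/c^2$. Then
$$D_\zeta\varphi=\alpha\left(\frac{t_2t_3}{t_1^2}+\frac{t_1t_3}{t_2^2}+\frac{t_1t_2}{t_3^2}\right),$$
which is constant only if $\alpha=0$. Hence $\delta=0$. ∎
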